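\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\XX}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\Reg}{R^{NS}_T}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Minimax Dynamic Regret for Quasar-Convex Losses under Arbitrary Delays, and the Price of an Unknown Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

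\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to absolute constants and for every delay sequence, the dimension-free minimax dynamic regret of online $\kappa$-quasar-convex optimization with delayed and inexact gradients. Both weakly smooth and Lipschitz losses are covered. On a set of radius $R$, the modulus $\kappa$ and the path variation $V_T$ enter the noiseless rate only through $k_T=(1+V_T/R)/\kappa^2$. For $\Gamma$-weakly smooth losses, this rate is $\Gamma R^2$ times the largest number of waiting windows that $\lceil k_T\rceil$ instants can meet. With exact gradients, a single deterministic algorithm attains it without knowing $\kappa$, $V_T$ or the delays. For Lipschitz losses we prove that such adaptation is impossible: a deterministic algorithm that knows neither $\kappa$ nor the delays loses a factor $\Omega(\sqrt{\ln T/\ln\ln T})$.
\end{abstract}

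\section{Introduction}

Online optimization models decisions that must be taken before their cost is known. In round $t\in[T]:=\{1,\dots,T\}$, a player picks $x_t$ in a convex set $\XX\subset\RR^p$ of radius $R$ and pays $f_t(x_t)$. In a changing environment the player is compared with minimizers $x_t^*$ of the individual losses. The non-stationary (dynamic) regret and the path variation are
\[
\Reg=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad V_T=\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|.
\]

Lara and Vega \cite{LV} studied this game with three additional difficulties. The losses are only $\kappa$-quasar-convex \cite{HSS}. The gradient of round $t$ is delivered at the end of round $t+d_t-1$, where $d_t\ge1$. It also carries an error of norm at most $\delta_t$. Their main theorem bounds the regret of delayed gradient descent, for $L$-Lipschitz and for $\Gamma$-weakly smooth losses, in terms of the largest delay. It has no accompanying lower bound, and one very late gradient makes it vacuous.

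We replace both parts of that theorem by matching upper and lower bounds. Let $I_t=\{t,\dots,\min\{T,t+d_t-1\}\}$ be the \emph{window} of round $t$. For $\mu\in\RR_+^T$ write $\mu(I)=\sum_{j\in I}\mu_j$, and set
\begin{equation}\label{eq:Phi}
\Phi_\beta(k)=\max_{\mu\ge0,\ \mu([T])\le k}\ \sum_{t=1}^T\min\{1,\mu(I_t)\}^{\beta/2},\qquad k_T=\frac{1+V_T/R}{\kappa^2},\qquad \Delta_T=\sum_{t=1}^T\delta_t.
\end{equation}
Our results are the following.
\begin{enumerate}
\item For every delay sequence, the minimax regret in high dimension has order
\[
B\,\Phi_\beta(k_T)+\min\{BT,\ R\Delta_T/\kappa\},
\]
where $(\beta,B)=(2,\Gamma R^2)$ for weakly smooth losses and $(\beta,B)=(1,2LR)$ for Lipschitz losses (Theorem \ref{th:main}). The algorithm is not told the delays, while the lower bound holds for randomized algorithms that know them.
\item For weakly smooth losses and exact gradients, the same order is attained without knowing $\kappa$ or $V_T$ either (Theorem \ref{th:adapt}).
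\item For Lipschitz losses no deterministic algorithm can do this, even when $V_T=0$ (Theorem \ref{th:no}).
\end{enumerate}
Thus non-convexity has the same effect as additional path variation. It does not simply multiply the rate for $\kappa=1$ by a fixed power of $1/\kappa$. Depending on the delays, the weakly smooth rate can scale as $\kappa^{-2}$, as $\kappa^{-1}$, or stay constant over a long range of $\kappa$.

Section \ref{sec:art} reviews earlier work and Section \ref{sec:pre} collects the tools. The three theorems are proved in Section \ref{sec:main}. Section \ref{sec:ex} evaluates the rate for several delay patterns, and Section \ref{sec:end} lists open questions.

\section{State of the Art and Related Work}\label{sec:art}

Let $\PP_t=\{s\le t: t\in I_s\}$ be the set of rounds \emph{pending} at time $t$. It contains $t$ and is known to the player when round $t$ starts. The usual summaries of the delays are $d=\max_td_t$, $D=\sum_td_t$ and $\sigma=\max_t|\PP_t|\le d$. In this section gradients are exact and $L=\Gamma=R=1$.

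Without delay, Pun and Shames \cite{PS} proved regret $\mathcal O(k_T)$ for weakly smooth quasar-convex losses and $\mathcal O(\sqrt{Tk_T})$ for Lipschitz ones. With the best admissible step-size $\eta$, \cite[Theorem 4.2]{LV} gives $\mathcal O(d^{3/2}k_T)$ and $\mathcal O(\sqrt{dTk_T}+dV_T/\kappa)$, respectively.\footnote{The comparison table of \cite{LV} lists $\mathcal O(dV_T)$ for weakly smooth losses. However, the constant $c$ in their statement omits a factor $1/\eta$ that is present at the end of their proof, and $\eta=\mathcal O(\kappa d^{-3/2})$. We quote what the proof gives.} The first bound can already be improved by known tools. The BOLD reduction \cite{JGS} distributes the rounds among $\sigma$ undelayed learners, and together with \cite{PS} it yields $\mathcal O(\sigma k_T)$. We regard this as the bound to beat.

For Lipschitz convex losses and arbitrary comparators of path length $V_T$, Wan et al.\ \cite{Wan} obtained $\mathcal O(\sqrt{dT(1+V_T)})$ and proved it optimal for the worst delays bounded by $d$. Qiu et al.\ \cite{Qiu}, working without constraints, replaced $dT$ by $D$ up to logarithms. Bounds of this kind pass to quasar-convex losses by linearization, at the cost of a factor $1/\kappa$. For static regret, Ryabchenko et al.\ \cite{RAR} used the skipping technique of \cite{ZS} to reduce the delay term to $\min_Q\{|Q|+(\sum_{t\notin Q}d_t)^{1/2}\}$. Lower bounds against arbitrary comparators do not apply to our problem, in which the comparator must minimize every loss. Table \ref{tab} compares the rates. By Lemma \ref{lem:Phi} ours are never of larger order, and Section \ref{sec:ex} exhibits polynomial gaps.

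\begin{table}[ht]\centering
\begin{tabular}{|l|l|l|}\hline
\textbf{Work}&\textbf{Quasar-convex losses}&\textbf{Regret}\\\hline
\cite{LV}&Weakly smooth&$\mathcal O(d^{3/2}k_T)$\\
\cite{JGS} combined with \cite{PS}&Weakly smooth&$\mathcal O(\sigma k_T)$\\
Theorems \ref{th:main} and \ref{th:adapt}&Weakly smooth&$\Theta(\Phi_2(k_T))$\\\hline
\cite{LV}&Lipschitz&$\mathcal O(\sqrt{dTk_T}+dV_T/\kappa)$\\
\cite{Wan}, linearized&Lipschitz&$\mathcal O(\sqrt{dTk_T})$\\
\cite{Qiu}, linearized&Lipschitz&$\widetilde{\mathcal O}(\sqrt{Dk_T})$\\
Theorem \ref{th:main}&Lipschitz&$\Theta(\Phi_1(k_T))$\\\hline
\end{tabular}
\caption{Non-stationary regret with delays. Each $\Theta$ holds for every delay sequence and every $\kappa$.}\label{tab}
\end{table}

Several ingredients of our proofs come from earlier work. Lending weight to pending rounds and averaging the iterates that come back is the principle of Banker-OMD \cite{HDH}, and an adaptive allocation of such weights appears in \cite{Esp}. Our first allocation rule follows the online primal-dual method \cite{BN}. We aggregate step-sizes as in Ader \cite{ZLZ}. The lower bounds hide directions in high dimension, as in parallel optimization \cite{Nem,Bub}, and use products of a radial and an angular function, as in \cite{Her} and \cite[Proposition 3.6]{LV}. Our contribution is the sharp joint dependence on $\kappa$, $V_T$, the errors and the delays, together with the two results on adaptation.

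\section{Preliminaries}\label{sec:pre}

We denote by $\BB(0,R)$ the closed Euclidean ball and by $P_\XX$ the projection onto $\XX$. The symbol $\asymp$ means equality up to absolute constants, and $0^0=1$. For $\beta\in[1,2]$ we write $\varphi(z)=\min\{1,z\}^{\beta/2}$, which is concave and nondecreasing on $\RR_+$.

\begin{definition}
Let $f$ be $\mathcal C^1$ near $\XX$ and let $x^*$ minimize $f$ on $\XX$. Let $\kappa\in\,]0,1]$, $\beta\in[1,2]$ and $B>0$. We call $f$ \emph{$\kappa$-quasar-convex}, respectively \emph{$(\beta,B)$-regular}, if for all $x\in\XX$
\[
\scal{\nabla f(x)}{x-x^*}\ge\kappa\,(f(x)-f(x^*)),\quad\text{respectively}\quad
\|\nabla f(x)\|\le\frac{\beta B}{2R}\Big(\frac{f(x)-f(x^*)}{B}\Big)^{1-1/\beta}.
\]
\end{definition}

Regularity with $(\beta,B)=(1,2LR)$ is the Lipschitz condition $\|\nabla f\|\le L$. With $(\beta,B)=(2,\Gamma R^2)$ it is $\Gamma$-weak smoothness, that is, $\|\nabla f\|^2\le\Gamma(f-f(x^*))$.

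The function $\Phi_\beta$ is nondecreasing and satisfies $\Phi_\beta(2k)\le2\Phi_\beta(k)$. The next lemma relates it to familiar quantities.

\begin{lemma}\label{lem:Phi}
\begin{enumerate}[(a)]
\item For an integer $k\ge1$, $\Phi_2(k)$ is the largest number of windows met by a set of at most $k$ rounds. In particular, $\Phi_2(1)=\sigma$.
\item For all $k>0$ and $Q\subset[T]$,
\[
\Phi_2(k)\le|Q|+k\max_t|\PP_t\setminus Q|,\qquad \Phi_1(k)\le|Q|+\Big(2k\sum_{t\notin Q}d_t\Big)^{1/2}.
\]
\item $\Phi_\beta(k)\ge\sum_t\varphi(k|I_t|/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Indicator vectors give one inequality. Conversely, given $\mu$, draw $\theta$ uniformly from $]0,1]$ and select $j$ if $]\mu([j-1]),\mu([j])]$ meets $\theta+\mathbb Z$. At most $k$ rounds are selected, and $I_t$ is met with probability $\min\{1,\mu(I_t)\}$.

(b) Each round of $Q$ contributes at most $1$. The first bound follows from $\sum_{t\notin Q}\mu(I_t)=\sum_j\mu_j|\PP_j\setminus Q|$. For the second, let $y=(\sqrt{\mu_j})_{j\in[T]}$, and let $v_t$ be the normalized restriction of $y$ to $I_t$ (zero if $\mu(I_t)=0$). Then
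\[
\sum_{t\notin Q}\sqrt{\mu(I_t)}=\Big\langle y,\sum_{t\notin Q}v_t\Big\rangle\le\sqrt k\,\Big\|\sum_{t\notin Q}v_t\Big\|.
\]
For $s\le t$, the product $\scal{v_s}{v_t}$ is at most $1$ and vanishes unless $t\in I_s$. Hence the square of the last norm is at most $2\sum_{s\notin Q}d_s$.

(c) Take $\mu_j=k/T$.
\end{proof}

The \emph{rank} of round $s$ at a time $t\in I_s$ is $|\PP_t\cap[s,t]|$. It starts at $1$ and grows by at most one per round. Rounds that are pending at the same time have distinct ranks.

\begin{lemma}\label{lem:rank}
For an integer $a\ge1$, let $n(a)$ be the number of rounds whose rank reaches $a$. Then $\Phi_2(k)\ge\min\{n(a),ka\}$ for every $k>0$.
\end{lemma}

\begin{proof}
We may assume $n=n(a)\ge1$. Let $s_1<\dots<s_n$ be these rounds, and let $\tau_i$ be the first time at which $s_i$ has rank $a$. If $i<j$ and $\tau_j\le\tau_i$, then $s_i$ is pending at $\tau_j$ with rank larger than $a$, contrary to the definition of $\tau_i$. So the $\tau_i$ increase strictly. It follows that $s_{i+a}>\tau_i$, since otherwise $s_i,\dots,s_{i+a}$ would all be pending at $\tau_i$.

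The sets $\PP_{\tau_i}\cap[s_i,\tau_i]$ with $i=1,1+a,1+2a,\dots$ are therefore disjoint. There are $m=\lceil n/a\rceil$ of them, each of size $a$. Putting weight $\min\{1,k/m\}$ on each of these times $\tau_i$ gives $\Phi_2(k)\ge a\min\{m,k\}$.
\end{proof}

All our lower bounds use the following losses. In a certain region they are functions of one linear form, so a query there reveals nothing else about the minimizer.

\begin{proposition}\label{prop:hard}
Let $R=\frac12$, $\XX=\BB(0,\frac12)$ and $c_0=10^{-7}$. Let $\|u\|<\frac12$, $\|v\|=1$ and $0<\rho\le\kappa\le1$. In each case below there is a nonnegative $\mathcal C^1$ function $f$ on $\RR^p$, with $f(u)=0$, that is $\kappa$-quasar-convex with respect to $u$, is $(\beta,1)$-regular, and has the stated form.
\begin{enumerate}[(a)]
\item $f(x)=c_0(\rho/\kappa)^\beta\,(\scal v{u-x}/\rho)^\kappa$ whenever $\frac18<\|x-u\|<1$ and $\frac\rho2<\scal v{u-x}<2\rho$.
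\item $f(x)=A\|x-u\|^\kappa$ whenever $\|x-u\|>\frac18$, where $A\in[0,c_0]$ is given.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $A=c_0(\rho/\kappa)^\beta$ and fix a $\mathcal C^1$ function $\psi\colon\RR\to[\frac14,17]$ with $|\psi'|\le1$ and $\psi(z)=z$ on $[\frac12,16]$. For (b), take $\psi\equiv1$ and $\rho=\kappa$. For $x\ne u$, write $r=\|x-u\|$ and $z=\scal v{u-x}/(\rho r)$, and set
\[
f=Ag^2,\qquad g(x)=\sin\big(4\pi\min\{r,\tfrac18\}\big)\,(r\psi(z))^{\kappa/2},\qquad g(u)=0.
\]
In the region described in (a) we have $\frac12<z<16$, so both formulas hold.

The function $g$ is $\mathcal C^1$ away from $u$. The sine is at most $4\pi r$, and $\|\nabla z\|\le1/(\rho r)$. Hence, for $0<r\le1$,
\[
g\le\sqrt{17},\qquad\|\nabla g\|\le4\pi\sqrt{17}\,\Big(1+\frac\kappa2+\frac{2\kappa}\rho\Big)\le\frac{200\kappa}{\rho}.
\]
Since also $g=\mathcal O(r)$, the function $f$ is $\mathcal C^1$ with $\nabla f(u)=0$. On $\XX\setminus\{u\}$,
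\[
\|\nabla f^{1/\beta}\|=\tfrac2\beta A^{1/\beta}g^{2/\beta-1}\|\nabla g\|\le400\sqrt{17c_0}\le1,
\]
which is $(\beta,1)$-regularity. Finally, $z$ is constant along each ray from $u$, so $f/r^\kappa$ is nondecreasing along it. Differentiating gives $\scal{\nabla f(x)}{x-u}\ge\kappa f(x)$.
\end{proof}

\section{Main Results}\label{sec:main}

At the end of round $s+d_s-1$ the player receives the index $s$ and a vector $r_s$ with $\|r_s-\nabla f_s(x_s)\|\le\delta_s$. Both of our algorithms keep a \emph{pool} of weighted points of a convex state space $\ZZ$. Each round borrows mass from the pool and may have to give part of it back while it waits. When its feedback arrives, it returns the rest at an updated state.

The masses are prescribed by a \emph{schedule}. This consists of numbers $0=M_0\le M_1\le\cdots$ and $\omega_{s,t}\ge0$ for $s\in\PP_t$, with $M_t$ and $\omega_{s,t}$ computed at the start of round $t$, such that
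\[
\omega_{s,t}\text{ is nonincreasing in }t\in I_s,\qquad\sum_{s\in\PP_t}\omega_{s,t}\le M_t.
\]
The final mass of round $s$ is $\omega_s=\omega_{s,\max I_s}$.

\begin{algorithm}[ht]
\caption{Pooled descent with delayed feedback}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a state $\zeta_0\in\ZZ$, a map $x\colon\ZZ\to\XX$, a schedule and an update rule. The pool starts empty.
\For{$t=1,\dots,T$}
\State Add mass $M_t-M_{t-1}$ at $\zeta_0$. For each $s\in\PP_t\setminus\{t\}$, add mass $\omega_{s,t-1}-\omega_{s,t}$ at $\zeta_s$.
\State Move all the mass of the pool to its barycenter $\zeta_t$ (take $\zeta_t=\zeta_0$ if the pool is empty).
\State Withdraw mass $\omega_{t,t}$ and play $x_t=x(\zeta_t)$.
\State For each $s$ with $s+d_s-1=t$, compute $\zeta_s^+\in\ZZ$ by the update rule and add mass $\omega_s$ at $\zeta_s^+$.
\EndFor
\end{algorithmic}
\end{algorithm}

The withdrawal is possible because the pool then has mass $M_t-\sum_{s\in\PP_t\setminus\{t\}}\omega_{s,t}$. For the analysis, we define $\zeta_s^+$ by the same rule when $r_s$ arrives after the last round.

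\begin{lemma}\label{lem:pool}
Let $\Psi_1,\dots,\Psi_T\colon\ZZ\to\RR_+$ be convex, with $\Psi_t(\zeta_0)\le a$ and $\Psi_{t+1}\le\Psi_t+\varepsilon_t$, where $\varepsilon_t\ge0$. Then
\[
\sum_{t=1}^T\omega_t\big(\Psi_t(\zeta_t)-\Psi_t(\zeta_t^+)\big)\le M_T\Big(a+\sum_{t=1}^{T-1}\varepsilon_t\Big).
\]
\end{lemma}

\begin{proof}
Consider the measure made of the pool and of the mass held by the waiting rounds. For such a round $s$, we place mass $\omega_s$ at $\zeta_s^+$ and the rest of its current mass at $\zeta_s$. Let $\nu_t$ be this measure at the end of round $t$. Its total mass is $M_t$, and $\nu_0=0$.

Returning mass to the pool leaves the measure unchanged. So round $t$ changes it in only three ways: new mass appears at $\zeta_0$, the pool is replaced by its barycenter, and mass $\omega_t$ moves from $\zeta_t$ to $\zeta_t^+$. By Jensen's inequality,
\[
\int\Psi_t\,d\nu_t\le\int\Psi_t\,d\nu_{t-1}+a(M_t-M_{t-1})-\omega_t\big(\Psi_t(\zeta_t)-\Psi_t(\zeta_t^+)\big).
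\]
For $t\ge2$ we have $\int\Psi_t\,d\nu_{t-1}\le\int\Psi_{t-1}\,d\nu_{t-1}+M_T\varepsilon_{t-1}$. Summing over $t$ and using $\Psi_T\ge0$ proves the claim.
\end{proof}

\subsection{Minimax Non-Stationary Regret for Quasar-Convex Functions}

\begin{assumption}\label{ass}
The set $\XX\subset\BB(0,R)$ is nonempty, closed and convex. Each $f_t$ is $(\beta,B)$-regular and $\kappa$-quasar-convex with respect to a minimizer $x_t^*$.
\end{assumption}

Algorithms and proofs are written in the units $R=\frac12$ and $B=1$. This rescaling turns $V_T$ into $V_T/(2R)$ and $\Delta_T$ into $2R\Delta_T/B$, and it preserves $k_T$. In these units $\kappa^2k_T=1+2V_T$.

Put $\ell_t=f_t(x_t)-f_t(x_t^*)$. For every $\epsilon>0$, the function $(f_t-f_t(x_t^*)+\epsilon)^{1/\beta}$ is $1$-Lipschitz on $\XX$, a set of diameter at most $1$. Letting $\epsilon\to0$ gives the first of the bounds
\begin{equation}\label{eq:basic}
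0\le\ell_t\le1,\qquad\|\nabla f_t(x_t)\|^2\le4\ell_t^{2-2/\beta}\le4,
\end{equation}
and the second is regularity. Let $\hat r_t$ be the projection of $r_t$ onto $\BB(0,2)$. By \eqref{eq:basic} it is still within $\delta_t$ of the gradient, so
\begin{equation}\label{eq:clip}
\scal{\hat r_t}{x_t-x_t^*}\ge\kappa\ell_t-\delta_t,\qquad\|\hat r_t\|^2\le4\ell_t^{2-2/\beta}+4\delta_t.
\end{equation}

Our first schedule has a parameter $k>0$. At time $t$ it charges a price $\mu_t$ to all pending rounds, and a round that has paid $z$ in total keeps mass $w(z)$, where
\[
w(z)=\begin{cases}z^{\beta/2-1},&0\le z\le1,\\ \max\{2-z,0\},&z>1,\end{cases}\qquad W(z)=\int_0^zw(y)\,dy.
\]
Here $w(0)=+\infty$ if $\beta<2$. The function $w$ is continuous and nonincreasing, and $\varphi\le W\le\frac52\varphi$. Write $z_{s,t}=\mu(I_s\cap[t])$. Given $\mu_1,\dots,\mu_{t-1}$, let $\mu_t\ge0$ be the least number for which
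\begin{equation}\label{eq:price}
k\sum_{s\in\PP_t}w(z_{s,t})\le S_t:=\sum_{s\le t}W(z_{s,t}).
\end{equation}
It exists by continuity, since $\mu_t=2$ satisfies the inequality. Then $\omega_{s,t}=w(z_{s,t})$ and $M_t=S_t/k$ form a schedule. We take $\ZZ=\XX$, $x(\zeta)=\zeta$, any $\zeta_0\in\XX$, and, with $z_s=\mu(I_s)$,
\begin{equation}\label{eq:update}
\zeta_s^+=\begin{cases}P_\XX\big(x_s-\frac{\kappa}{4\omega_s}\hat r_s\big)&\text{if }z_s\le1,\\ x_s&\text{otherwise.}\end{cases}
\end{equation}
This method needs no prior knowledge of the horizon, the delays or the error levels.

\begin{theorem}\label{th:main}
Let $\beta\in[1,2]$, $\kappa\in\,]0,1]$, and let $d_1,\dots,d_T$ be any delays.
\begin{enumerate}[(i)]
\item Under Assumption \ref{ass}, Algorithm \ref{alg} with \eqref{eq:price}, \eqref{eq:update} and any $k>0$ satisfies
\[
\Reg\le\Big(4+\frac{16k_T}{k}\Big)B\,\Phi_\beta(k)+\frac{6R\Delta_T}{\kappa}.
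\]
\item Let $\XX=\BB(0,R)$, $p\ge600T^3/\kappa^2$, $V,\Delta\ge0$ and $k=(1+V/R)/\kappa^2$. Consider any randomized algorithm, which may know all these parameters and the delays. There are losses satisfying Assumption \ref{ass} with $V_T\le V$, and a deterministic gradient oracle with $\Delta_T\le\Delta$, both fixed before the game, such that
\[
\mathbb E\,\Reg\ge c\,\big(B\,\Phi_\beta(k)+\min\{BT,R\Delta/\kappa\}\big),
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Since $\Reg\le BT$ by \eqref{eq:basic}, part (i) with the value of $k$ from part (ii) matches the lower bound.

\begin{proof}
\textbf{Upper bound.} We first show that
\begin{equation}\label{eq:S}
S_T\le4\Phi_\beta(k).
\end{equation}
Let $Y=\mu([T])$. For $y\in[0,Y]$, let $\mu^y\le\mu$ consist of the first $y$ units of price in chronological order, and put $S(y)=\sum_{s=1}^TW(\mu^y(I_s))$. This function is continuous, with $S(0)=0$ and $S(Y)=S_T$. If $\mu([t-1])<y<\mu([t])$, the minimality of $\mu_t$ gives
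\[
S'(y)=\sum_{s\in\PP_t}w(\mu^y(I_s))>S(y)/k.
\]
Hence $S(y_0)\le S_T/e$ for $y_0=\max\{Y-k,0\}$. The function $W$ is concave with $W(0)=0$, so it is subadditive. As $\mu-\mu^{y_0}$ has total weight at most $k$,
\[
(1-e^{-1})S_T\le S(Y)-S(y_0)\le\sum_sW\big((\mu-\mu^{y_0})(I_s)\big)\le\tfrac52\Phi_\beta(k).
\]
This proves \eqref{eq:S}.

Now let $\Psi_t=\|\cdot-x_t^*\|^2$. If $z_t\le1$, then $1/\omega_t=\varphi(z_t)^{2/\beta-1}\le1$, and
\begin{align*}
\omega_t\big(\Psi_t(\zeta_t)-\Psi_t(\zeta_t^+)\big)
&\ge\frac\kappa2\scal{\hat r_t}{x_t-x_t^*}-\frac{\kappa^2}{16\omega_t}\|\hat r_t\|^2\\
&\ge\frac{\kappa^2}2\ell_t-\frac{\kappa^2}4\ell_t^{2-2/\beta}\varphi(z_t)^{2/\beta-1}-\frac{3\kappa}4\delta_t\\
&\ge\frac{\kappa^2}4\big(\ell_t-\varphi(z_t)\big)-\frac{3\kappa}4\delta_t.
\end{align*}
The first inequality holds because $P_\XX$ is nonexpansive. The second is \eqref{eq:clip}, and the third uses $a^\theta b^{1-\theta}\le a+b$ for $\theta\in[0,1]$. If $z_t>1$, the resulting inequality remains true, since its left side is zero and $\ell_t\le1=\varphi(z_t)$.

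Lemma \ref{lem:pool} applies with $a=1$ and $\varepsilon_t=2\|x_{t+1}^*-x_t^*\|$. It bounds the sum of the left sides by $M_T(1+2V_T)=\kappa^2S_Tk_T/k$. Since $\sum_t\varphi(z_t)\le S_T$, we obtain
\[
\Reg\le(1+4k_T/k)S_T+3\Delta_T/\kappa.
\]
Part (i) follows from \eqref{eq:S} after restoring the units.

\medskip\noindent\textbf{Lower bound: the delay term.} It is enough to prove the two terms of (ii) separately. For each we construct a random instance, independent of the algorithm's seed; some realization then has at least the average regret. In this step the gradients are exact.

Take a maximizer in \eqref{eq:Phi} and replace each $\mu_j$ by $\frac12(\min\{1,\mu_j\}+1/T)$. Since $k\ge1$, the new vector satisfies
\[
\tfrac1{2T}\le\mu_j\le1,\qquad\mu([T])\le k,\qquad\sum_t\varphi(\mu(I_t))\ge\tfrac12\Phi_\beta(k).
\]
Let $J_t$ be the shortest initial segment of $I_t$ with $\mu(J_t)\ge1$, or $I_t$ if there is none. Then $\min\{1,\mu(I_t)\}\le\mu(J_t)\le2$. Group the rounds into consecutive blocks according to the value of $\lfloor\kappa^2\mu([t-1])/2\rfloor$. The block changes at most $\lfloor V+\frac12\rfloor\le2V$ times. Let $U_t$ be the union of the $J_s$ over all $s$ in the block of $t$. Then $\mu(U_t)\le2/\kappa^2+2\le4/\kappa^2$.

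Let $n=\lceil288T^2/\kappa^2\rceil$. The assumption on $p$ allows us to reserve $T+1$ disjoint groups of $n$ coordinates. Independently for $j=0,\dots,T$, let $e_j$ be a uniformly random coordinate vector of group $j$. Define
\[
x_t^*=\frac{e_0}4+\frac\kappa8\sum_{j\in U_t}\sqrt{\mu_j}\,e_j,\qquad
v_t=\sum_{j\in J_t}\sqrt{\frac{\mu_j}{\mu(J_t)}}\,e_j,\qquad
\rho_t=\scal{v_t}{x_t^*}=\frac\kappa8\sqrt{\mu(J_t)}.
\]
We have $\|x_t^*-e_0/4\|\le\frac14$ and $\|x_t^*\|^2\le\frac18$. Each change of block thus moves the minimizer by at most $\frac12$, and $V_T\le V$. Let $f_t$ be given by Proposition \ref{prop:hard}(a) for $(x_t^*,v_t,\rho_t)$, and put $A_t=c_0(\rho_t/\kappa)^\beta\ge c_0\varphi(\mu(I_t))/64$.

Call $x\in\XX$ \emph{blind} at time $t$ if $|\scal{e_0}x|<\frac18$ and $|\scal{v_t}x|<\rho_t/2$. Near a blind point, $f_t$ coincides with
\[
\tilde f_t=A_t\big(1-\scal{v_t}{\cdot}/\rho_t\big)^\kappa,
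\]
and its value at that point is at least $A_t/2$.

Consider an auxiliary run with the same seed and with decisions $\tilde x_t$. In it, the feedback of round $s$ is $\nabla\tilde f_s(\tilde x_s)$ if $|\scal{v_s}{\tilde x_s}|<\rho_s/2$, and zero otherwise. Feedback that arrives before round $t$ has $J_s\subset[t-1]$. By induction, $\tilde x_t$ depends only on the seed and on $e_1,\dots,e_{t-1}$. It is therefore independent of $e_0$ and of the $e_j$ with $j\in J_t$, which gives
\[
\mathbb E\scal{e_0}{\tilde x_t}^2\le\frac1{4n},\qquad
\mathbb E\scal{v_t}{\tilde x_t}^2\le\sum_{j\in J_t}\mathbb E\scal{e_j}{\tilde x_t}^2\le\frac1{4n}.
\]
Since $\rho_t^2\ge\kappa^2/(128T)$, Markov's inequality shows that $\tilde x_t$ fails to be blind with probability at most $16/n+128T/(\kappa^2n)\le1/(2T)$. So with probability at least $\frac12$ all the $\tilde x_t$ are blind. On this event the true run equals the auxiliary run, again by induction. Therefore
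\[
\mathbb E\,\Reg\ge\frac14\sum_tA_t\ge\frac{c_0}{512}\Phi_\beta(k).
\]

\noindent\textbf{Lower bound: the error term.} Let every $f_t$ be the function of Proposition \ref{prop:hard}(b), with $u=e_0/4$ and $A=\min\{c_0,\Delta/(8\kappa T)\}$. Where $\|x-u\|>\frac18$ we have $f_t(x)\ge A/8$ and $\|\nabla f_t(x)\|\le8\kappa A\le\Delta/T$. The oracle returns zero at these points and the exact gradient elsewhere.

A run that receives only zeros is independent of $e_0$. With probability at least $1-16T/n\ge\frac12$, all its decisions satisfy $|\scal{e_0}{x}|<\frac18$, and then it is the true run. Hence $\mathbb E\,\Reg\ge TA/16$, which completes the proof.
\end{proof}

Combining part (i) with Lemma \ref{lem:Phi}(b) gives bounds that can be compared directly with \cite{LV}.

\begin{corollary}\label{cor}
For $\Gamma$-weakly smooth losses, the choice $k=\kappa^{-2}$ gives
\[
\Reg\le\frac{20\,\sigma\,\Gamma R(R+V_T)}{\kappa^2}+\frac{6R\Delta_T}\kappa.
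\]
For $L$-Lipschitz losses, the choice $k=k_T$ gives
\[
\Reg\le40LR\min_{Q\subset[T]}\Big\{|Q|+\Big(2k_T\sum_{t\notin Q}d_t\Big)^{1/2}\Big\}+\frac{6R\Delta_T}\kappa.
\]
\end{corollary}

\begin{remark}\label{rem}
\begin{enumerate}[(i)]
\item Unlike the error terms of \cite[Theorem 4.2]{LV}, ours involves neither the delays nor $\sum_t\delta_t^2$.
\item The upper bound holds in every dimension and for every realized sequence, hence also against adaptive adversaries. In exchange, the algorithm stores the pending decisions and needs the index of each arriving gradient, which delayed gradient descent does not.
\item If $\beta=1$ and $\kappa$ is unknown, one can use $1$ in place of $\kappa$ in \eqref{eq:update} and take $k=1+V_T/R$. The proof, applied to $\kappa\ell_t$ in place of $\ell_t$, gives $\kappa\Reg\le40LR\,\Phi_1(1+V_T/R)+6R\Delta_T$.
\end{enumerate}
\end{remark}

\subsection{Extension to Unknown Parameters for Weakly Smooth Functions}

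In this subsection $\beta=2$ and the gradients are exact. The schedule \eqref{eq:price} uses $k$ to decide which rounds to abandon. To dispense with it, we use the fact that $\frac14\sum_t\|r_t\|^2$ is an observable lower bound on the regret, by \eqref{eq:basic}. Abandoning a small multiple of that many rounds is harmless whatever the value of $k_T$. The algorithm has three components.

\emph{Epochs.} The epochs have budgets $b=1,2,4,\dots$. Each one runs Algorithm \ref{alg} afresh and ignores the rounds of earlier epochs. It stops at the end of the first round at which either $b$ of its gradients are still missing, or the squared norms of those received sum to more than $144b$. Within an epoch, all notation refers to its own rounds, and windows are cut at its end. Then $|\PP_t|\le b$ throughout. Treating separately the rounds pending in its last round, we get from \eqref{eq:basic}
\begin{equation}\label{eq:G}
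\sum_{s\text{ in the epoch}}\|r_s\|^2\le G:=148b.
\end{equation}

\emph{Schedule.} For $s\le t$, the \emph{class} $c_{s,t}$ is the integer part of the binary logarithm of the largest rank that $s$ has had up to time $t$. It is nondecreasing in $t$, and we denote its final value by $c_s$. For $j\ge0$ set
\[
n_{j,t}=|\{s\le t:c_{s,t}\ge j\}|,\qquad F(y)=\sqrt{\frac b{b+y}},\qquad q_{j,t}=F(n_{j+1,t})-F(n_{j,t})\ge0,
\]
and define
\begin{equation}\label{eq:sched}
M_t=1,\qquad\omega_{s,t}=\min_{s\le\tau\le t}\ \sum_{j\ge c_{s,\tau}}2^{-j-1}q_{j,\tau}.
\end{equation}
Ranks are distinct, so at any time fewer than $2^{j+1}$ pending rounds have class at most $j$. Thus $\sum_{s\in\PP_t}\omega_{s,t}\le\sum_jq_{j,t}\le1$, and \eqref{eq:sched} is a schedule. Its masses are positive, because $q_{j,\tau}>0$ for $j=c_{s,\tau}$.

\emph{Update.} Let $m=\lfloor\frac12\log_2(2T)\rfloor$. A state is $\zeta=(\pi,y^0,\dots,y^m)$, where $\pi$ is a positive probability vector and each $y^i\in\XX$. We set $x(\zeta)=\sum_i\pi_iy^i$. The state $\zeta_0$ has $\pi_i\propto2^{-i}$ and arbitrary $y^i$. With $\tilde r_s=r_s/\sqrt{G\omega_s}$, the state $\zeta_s^+$ is obtained from $\zeta_s$ by
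\begin{equation}\label{eq:ader}
y^{i,+}=P_\XX(y^i-2^i\tilde r_s),\qquad\pi_i^+\propto\pi_i\exp(-\scal{\tilde r_s}{y^i}).
\end{equation}

\begin{theorem}\label{th:adapt}
The algorithm just described uses only $\XX$, $R$, $\Gamma$ and $T$. For all delays, all $\kappa\in\,]0,1]$, and all $\Gamma$-weakly smooth $\kappa$-quasar-convex losses with exact gradients, it satisfies
\[
\Reg\le C\,\Gamma R^2\,\Phi_2(k_T),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Steps 1 and 2 concern a single epoch.

\medskip\noindent\textbf{Step 1: a weighted regret bound.} Choose $i$ with $2^i\le\sqrt{1+2V_T}<2^{i+1}$. Since $V_T\le T-1$, we have $0\le i\le m$. The function
\[
\Psi_t(\zeta)=2^{-i-1}\|y^i-x_t^*\|^2-\ln\pi_i
\]
is convex and nonnegative. When $\zeta_t$ is updated by \eqref{eq:ader}, the first term decreases by at least $\scal{\tilde r_t}{y^i-x_t^*}-2^{i-1}\|\tilde r_t\|^2$. By Hoeffding's lemma and $\operatorname{diam}\XX\le1$, the second decreases by
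\[
-\scal{\tilde r_t}{y^i}-\ln\sum_j\pi_je^{-\scal{\tilde r_t}{y^j}}\ge\scal{\tilde r_t}{x_t-y^i}-\tfrac18\|\tilde r_t\|^2.
\]
Adding these and using quasar-convexity, we find
\[
\omega_t\big(\Psi_t(\zeta_t)-\Psi_t(\zeta_t^+)\big)\ge\kappa\sqrt{\omega_t/G}\;\ell_t-2^i\|r_t\|^2/G.
\]
We apply Lemma \ref{lem:pool} with $a=2^{-i-1}+(i+1)\ln2$ and $\varepsilon_t=2^{-i}\|x_{t+1}^*-x_t^*\|$. Together with \eqref{eq:G} and $(i+1)\ln2\le2^i$, this gives
\begin{equation}\label{eq:weighted}
\sum_t\sqrt{\omega_t}\,\ell_t\le\frac{\sqrt G}\kappa\Big(2^i+\frac{1+2V_T}{2^{i+1}}+(i+1)\ln2\Big)\le3\sqrt{Gk_T}.
\end{equation}

\noindent\textbf{Step 2: few rounds have small mass.} Fix an integer $h\ge1$ and let $N=b+|\{s:c_s\ge h\}|$. We claim that all but at most $4N$ rounds of the epoch satisfy
\begin{equation}\label{eq:mass}
\omega_s\ge2^{-h-4}\sqrt{b/N}.
\end{equation}
On $[0,3N]$ we have $-F'\ge\gamma:=\sqrt b/(16N^{3/2})$, and the right side of \eqref{eq:mass} equals $2^{-h}\gamma N$.

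Fix $j<h$. Call a time $t$ \emph{ripe} if at least $2^{j+1-h}N$ rounds $s\le t$ have $c_{s,t}=c_s=j$. All times after a ripe time are ripe. At a ripe time,
\begin{equation}\label{eq:ripe}
\sum_{l\ge j}2^{-l-1}q_{l,t}\ge2^{-h}\gamma N.
\end{equation}
To see this, we distinguish two cases.
\begin{enumerate}[(a)]
\item If $n_{j+1,t}\ge2N$, then, since $n_{h,t}\le N$,
\[
\sum_{j<l<h}q_{l,t}=F(n_{h,t})-F(n_{j+1,t})\ge F(N)-F(2N)\ge\gamma N.
\]
Each of these terms has a coefficient of at least $2^{-h}$ in \eqref{eq:ripe}.
\item If $n_{j+1,t}<2N$, then ripeness shows that $[n_{j+1,t},n_{j,t}]\cap[0,3N]$ has length at least $2^{j+1-h}N$. Hence $q_{j,t}\ge2^{j+1-h}\gamma N$, and the term $l=j$ suffices.
\end{enumerate}
By \eqref{eq:sched} and \eqref{eq:ripe}, every round of final class $j$ that starts at a ripe time satisfies \eqref{eq:mass}.

Let $t$ be the last time that is not ripe, if there is one, and consider the rounds $s\le t$ with $c_s=j$. Fewer than $2^{j+1-h}N$ of them have $c_{s,t}=j$. The others have yet to change class, so they are pending at time $t$ with class below $j$, and there are fewer than $2^j$ of them. Only classes with $2^j\le b$ occur, because $|\PP_t|\le b$. Summing over these $j<h$ gives at most $2N+2b$ exceptions. Adding the $N-b$ rounds of final class at least $h$ proves the claim.

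We bound $\ell_s$ by $1$ on the exceptional rounds and use \eqref{eq:weighted} on the others. As $12\sqrt{148}\le146$,
\begin{equation}\label{eq:epoch}
\sum_{s\text{ in the epoch}}\ell_s\le4N+146\,(2^hk_T)^{1/2}(bN)^{1/4}.
\end{equation}

\noindent\textbf{Step 3: summing over the epochs.} Write $\Phi=\Phi_2(k_T)$, and let $n(\cdot)$ be as in Lemma \ref{lem:rank} for the whole game. Let $h\ge0$ be the least integer with $n:=n(2^h)\le2^hk_T$. That lemma gives $n\le\Phi$. If $h=0$, then $\Reg\le T=n\le\Phi$ and we are done. Otherwise, the lemma with $a=2^{h-1}$ also gives $2^hk_T\le2\Phi$.

A rank counts only the round itself and later rounds, so ranks within an epoch agree with ranks in the whole game. The numbers $N-b$ of the different epochs therefore sum to at most $n$. Let $b_*$ be the last budget. The budgets satisfy $\sum b\le2b_*$ and $\sum b^{1/4}\le6.3\,b_*^{1/4}$, so \eqref{eq:epoch} yields
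\begin{equation}\label{eq:sum}
\Reg\le8b_*+4n+920\sqrt{2^hk_T(b_*+n)}\le9b_*+(5+2\cdot460^2)\,\Phi.
\end{equation}
It remains to bound $b_*$. If $b_*=1$, or if the preceding epoch stopped because $b_*/2$ gradients were missing, then $b_*\le2\sigma\le2\Phi$ by Lemma \ref{lem:Phi}(a). Otherwise $72b_*<\sum_t\|r_t\|^2\le4\Reg$ by \eqref{eq:basic}. In all cases $9b_*\le18\Phi+\frac12\Reg$. Inserting this in \eqref{eq:sum} proves the theorem with $C=10^6$.
\end{proof}

\subsection{Impossibility of Adaptation for Lipschitz Functions}

For Lipschitz losses a large gradient does not certify a large loss, so the preceding argument is unavailable. The conclusion itself is false in that case.

\begin{theorem}\label{th:no}
Let $m\ge4$ be an integer, $T=m^{3m^2+2}$, $p\ge4T$ and $\XX=\BB(0,R)$. Consider a deterministic algorithm that may know $T$, $L$ and $R$, but is given neither $\kappa$ nor the delays in advance. There are $\kappa\in\,]0,1]$, delays, and $L$-Lipschitz $\kappa$-quasar-convex losses with $V_T=0$ such that, with exact gradients,
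\[
\Reg\ge c\,m\,LR\,\Phi_1(\kappa^{-2}).
\]
Here $c>0$ is an absolute constant, and $m\asymp\sqrt{\ln T/\ln\ln T}$.
\end{theorem}

\begin{proof}
We construct the delays and the feedback during the run, and afterwards find losses that produce this feedback. The algorithm is deterministic, so it repeats the same run on the resulting fixed instance.

\medskip\noindent\textbf{Delays.} Let $J=m^2$ and fix orthonormal vectors $a_1,\dots,a_J$. Each round will receive a type $j\in\{0,\dots,J\}$ and the delay $\tau_j=m^{3j}$. For $j\ge1$, divide $[T]$ into consecutive $j$-periods of length $\tau_j$. At time $t$, call type $j\ge1$ \emph{open} if $\scal{a_j}{x_t}\le1/m$. Call it \emph{full} if $m^{2j}$ earlier rounds of the current $j$-period have type $j$. Round $t$ receives a type that is open and not full if one exists, and type $0$ otherwise.

For every $j\ge0$, at most $Tm^{-j}$ rounds have type $j$, and at most $2m^{2j}$ of them are pending at once. In particular, at least $2T/3$ rounds have type $0$. Since $\|x_t\|\le\frac12$, at least $3J/4$ types are open at any time, and at a round of type $0$ they are all full. Some type $i\ge1$ is therefore full at $T/2$ or more times, and so in at least half of its periods. Thus at least $Tm^{-i}/2$ rounds have type $i$.

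\medskip\noindent\textbf{Feedback.} After seeing $x_t$, choose a unit vector $e_t$ orthogonal to all the $a_j$, to $e_1,\dots,e_{t-1}$ and to $x_1,\dots,x_t$. After round $T$, choose further orthonormal vectors $e_0,e_{T+1},\dots,e_{2T}$, orthogonal to all the previous vectors and decisions. This is possible since $p\ge J+3T+1$. Put $\alpha_j=m\sqrt{\tau_j/T}\le1$. A round of type $0$ has feedback zero. A round $t$ of type $j\ge1$ has feedback
\[
r_t=-c_0\frac{g_t}{\|g_t\|},\qquad g_t=\frac1{\sqrt{\tau_j}}\sum_{s=t}^{t+\tau_j-1}e_s+\frac{\alpha_j}{16}a_j.
\]
This vector is determined by the time it has to be delivered, and $1\le\|g_t\|\le2$.

\medskip\noindent\textbf{Losses.} Set
\[
\kappa=\alpha_i,\qquad u=\frac{e_0+a_i}4+\frac1{8\sqrt T}\sum_{s=1}^{2T}e_s.
\]
Then $\|u\|<\frac12$ and $\frac14\le\|x_t-u\|<1$ for all $t$. We take $x_t^*=u$ in every round, and $f_t=0$ for type $0$. If round $t$ has type $j\ge1$, then this type is open, and so
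\[
\scal{g_t}{u-x_t}\ge\frac{\alpha_j}{8m}-\frac{\alpha_j}{16m}+\frac{\alpha_j}{64}\mathbf 1_{\{j=i\}}>0.
\]
Thus $\rho_t=\scal{g_t}{u-x_t}/\|g_t\|$ lies in $]0,1[$, and $\rho_t\ge\kappa/128$ when $j=i$.

Let $f_t$ be given by Proposition \ref{prop:hard}(a) with $\beta=1$, $v=g_t/\|g_t\|$, $\rho=\rho_t$ and modulus $\max\{\kappa,\rho_t\}$. It is $1$-Lipschitz on $\XX$ and $\kappa$-quasar-convex. Moreover, $\nabla f_t(x_t)=r_t$ and $f_t(x_t)=c_0\min\{1,\rho_t/\kappa\}$. The rounds of type $i$ alone give
\begin{equation}\label{eq:no}
\Reg\ge c_0Tm^{-i}/256.
\end{equation}

\noindent\textbf{The benchmark.} Let $\mu([T])\le\kappa^{-2}=Tm^{-3i-2}$. The sum of $\mu(I_t)$ over the rounds of type $j$ is at most $2m^{2j}\kappa^{-2}$. We use the Cauchy--Schwarz inequality for the types $j\le i$ and count the rounds of the other types. This gives
\[
\Phi_1(\kappa^{-2})\le\sum_{j=0}^i\big(2Tm^j\kappa^{-2}\big)^{1/2}+\sum_{j>i}Tm^{-j}\le\Big(2\sqrt2+\frac43\Big)Tm^{-i-1}.
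\]
Comparing with \eqref{eq:no} completes the proof.
\end{proof}

\section{Examples and Applications}\label{sec:ex}

We evaluate the minimax rate for three delay patterns. Gradients are exact and $1\le k\le T$.

\begin{example}[Constant delays]
Let $d_t\equiv d$. Then $\sum_t\mu(I_t)\le dk$, so Jensen's inequality gives $\Phi_\beta(k)\le T\varphi(dk/T)$. At least half of the windows have length at least $\min\{d,T/2\}$, so Lemma \ref{lem:Phi}(c) gives the reverse bound up to a constant. The weakly smooth and Lipschitz rates are therefore, respectively,
\[
\min\Big\{\Gamma R^2T,\ \frac{d\,\Gamma R(R+V_T)}{\kappa^2}\Big\}\qquad\text{and}\qquad\min\Big\{LRT,\ \frac{L\sqrt{dTR(R+V_T)}}\kappa\Big\}.
\]
For $d=1$, this shows that the dependence on $\kappa$ in \cite{PS} is optimal among dimension-free bounds.
\end{example}

\begin{example}[One outage]
Suppose that the gradients of $m$ consecutive rounds are held until the end of the last of them, and that all other delays equal $1$. Lemma \ref{lem:Phi} gives $\max\{m,k\}\le\Phi_2(k)\le m+k$. The weakly smooth rate is $\Gamma R^2(m+k_T)$, whereas the bound obtained from BOLD is $\Gamma R^2mk_T$. The cost of the outage is thus independent of $\kappa$ and $V_T$.
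\end{example}

\begin{example}[Heavy-tailed delays]
Let $d_t=4^i$, where $2^i$ is the largest power of two dividing $t$. Choose $h$ with $2^h\le\sqrt{T/k}<2^{h+1}$, and let $Q$ be the set of multiples of $2^h$ in $[T]$. At most $2^i$ rounds with delay $4^i$ are pending at once. Lemma \ref{lem:Phi}(b) then gives
\[
\Phi_2(k)\le T2^{-h}+k2^h\le3\sqrt{kT}.
\]
Conversely, at least $\lfloor\sqrt{kT}/2\rfloor$ rounds of $Q$ satisfy $t\le T/2$, and each of them has $|I_t|\ge T/(4k)$. Lemma \ref{lem:Phi}(c) and $\Phi_2(k)\ge1$ show that $\Phi_2(k)\asymp\sqrt{kT}$. The weakly smooth rate is
\[
\frac{\Gamma R^2\sqrt{(1+V_T/R)\,T}}{\kappa}.
\]
It has a different exponent in both $V_T$ and $\kappa$ from the rate for constant delays. Here $\sigma=\Phi_2(1)\asymp\sqrt T$. When $k_T=\sqrt T$, the earlier weakly smooth bounds in Table \ref{tab} are at least linear in $T$, while Theorem \ref{th:adapt} gives $\mathcal O(\Gamma R^2T^{3/4})$.
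\end{example}

\section{Conclusions and Future Work}\label{sec:end}

The dimension-free minimax regret of delayed quasar-convex optimization is governed by one function of the delay sequence, evaluated at $(1+V_T/R)/\kappa^2$, and gradient errors contribute a separate additive term. The two loss classes differ when $\kappa$ is unknown. Adaptation costs a constant factor under weak smoothness, and an unbounded factor for deterministic algorithms under the Lipschitz condition.

Several questions remain. Our lower bounds need a dimension that grows with $T$, so they do not settle the rate in fixed dimension. Theorem \ref{th:adapt} assumes exact gradients, and its constant has not been optimized. Finally, we have not determined whether the factor in Theorem \ref{th:no} is sharp, or whether it persists for randomized algorithms.

\end{document}
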